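# Infinite-Width Neural Networks Can Learn Any Features: A Converse to Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hu showed that SGD on a wide network is a Tensor Program, and that in the Maximal Update Parametrization ($\mu$P) some training sequence moves the features. We determine where the features can be moved. For Gaussian-initialized tanh networks with any number $L\ge2$ of hidden layers, we prove a converse: *every* weight update that a Tensor Program can compute, subject to the layer structure and sign symmetry of the network, is reproduced to arbitrary accuracy by plain SGD. The batch size is 1, the loss is the square loss, and all layers share one constant learning rate. Only the training sequence is chosen. It may use finitely many spare input coordinates, and it depends on neither the width nor the sampled initialization.

Consequently, pretraining can produce any continuous feature kernel up to scale, on any compact input set without antipodal points. It can also make the wide network imitate any prescribed finite network of the same depth, both in all its representations and in its response to later training. Finally, the function, the feature kernels and the tangent kernel together obey no continuous closed evolution law.

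## 1 Introduction

The Dynamical Dichotomy of Yang and Hu [1] sorts the nontrivial stable infinite-width limits into two kinds. In a kernel limit, pretraining leaves every feature kernel at its initial value. A feature learning limit is defined by the existence of one training routine under which the features move. Yang and Hu point out that this notion is weak, because it says nothing about which features are acquired [1, Remark H.10].

The motivation for $\mu$P was pretraining, so the natural question is: *which networks can pretraining produce?*

There are reasons to expect a small answer. The data enter through finitely many input coordinates and one scalar output. They cannot address individual neurons or see the random initialization. Every step changes all layers together, and the $n\times n$ Gaussian matrices in the middle of the network never fade. We show that none of these facts restricts the outcome.

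**A converse to Tensor Programs.** The technique of [1] rests on writing SGD as a Tensor Program. Our main result (Theorem 3.2) goes in the other direction:

> *Any weight update that a Tensor Program can compute while respecting the layers and the sign symmetry, SGD can also compute, given the right examples.*

The program may use momentum, train the layers separately, differentiate through training, or have nothing to do with a loss.

**All or nothing.** On the kernel side of the dichotomy, exactly one feature kernel is attainable. In $\mu$P, essentially every kernel is attainable up to scale (Corollary 3.4). So $\mu$P, which was defined by making each update as large as possible, also has the largest possible set of outcomes.

**Our Contributions**

1. We identify the closure of the set of weights reachable by SGD in the $\mu$P limit, at every depth $L\ge2$ (Theorems 3.2 and 5.2).
2. We show that pretraining can install any finite network, together with its future training dynamics (Corollary 3.3).
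3. We deduce that the learned feature kernel is arbitrary (Corollary 3.4).
4. We show that the function space picture fails even after all feature kernels and the tangent kernel are added to it (Corollary 3.5).

## 2 Related Works

**Features in the $\mu$P limit.** The closest result we know for deep nonlinear networks is by Chen, Yang, Zhao and Gu [2]. They prove that the features of generic training inputs remain linearly independent at every finite time. For shallow networks, works such as [3] show that particular tasks produce particular useful features. These results describe properties of given trajectories, whereas we describe the set of all endpoints.

**Training data as a control.** Sequential machine teaching steers a learner from a known initial point to a target; see [4] for least squares. Model-targeted poisoning studies a related notion of reachability [5]. Dataset distillation [6] and recent experiments on language models [7, 8] show empirically that synthetic data can shape weights and behavior precisely. In our theorem, one finite sequence works for almost every initialization at all large widths. This is a form of ensemble controllability. In earlier applications of that subject to deep learning, such as [9], the weights are the controls and the data are steered. Here the roles are exchanged.

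**Universality of SGD.** Abbe and Sandon [10] emulate efficient learning algorithms by SGD on networks whose architecture and initialization are designed for the purpose. We keep the usual architecture and Gaussian initialization, and design the data. Their result has polynomial bounds, while ours is qualitative.

**Borrowed tools.** We represent a Gaussian matrix by one Gaussian isometry plus the adjoint of another. This restates the $\hat Z+\dot Z$ rule of [1]. It is developed by Altrock and Dereich [11], who also describe a parallel construction for residual networks by Chaintron, Chizat and Maass. Our Hermite basis is a layered version of the tree basis of Jones and Pesenti [12]. The nearest-point argument at the end of the proof follows the idea of Bony's invariance theorem [13] and uses a theorem of Stechkin [14].

## 3 What SGD Can Reach

### 3.1 Setup

Fix $L\ge2$ and $\phi=\tanh$. The width-$n$ network is
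$$h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=W^{L+1}x^L .$$
In $\mu$P we have $W^1=\sqrt n\,w^1$, $W^l=w^l$ for $2\le l\le L$, and $W^{L+1}=w^{L+1}/\sqrt n$. The trainable parameters $w$ start with iid $\mathcal N(0,1/n)$ entries.

Write $U=W^1$ and $v=n(W^{L+1})^\top$. Backpropagation computes
$$dx^L=v,\qquad dh^l=\phi'(h^l)\,dx^l,\qquad dx^{l-1}=(W^l)^\top dh^l,$$
where products of vectors are coordinatewise. An SGD step on $\frac12(f(\xi)-y)^2$ with learning rate $\eta$ is
$$U\mathrel{+}=c\,dh^1\xi^\top,\qquad W^l\mathrel{+}=\tfrac cn\,dh^l(x^{l-1})^\top,\qquad v\mathrel{+}=c\,x^L,\qquad c=\eta\,(y-f(\xi)).\tag{1}$$

**Definition 3.1.** A *layered odd program* is a Tensor Program [1, Definition 7.1] whose vectors are assigned to layers as follows.

- The initial vectors are the first $d$ columns of $U_0$, in layer 1, and $v_0$, in layer $L$.
- **MatMul** applies $W_0^l$ to pass from layer $l-1$ to layer $l$, or $(W_0^l)^\top$ to pass back.
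- **Nonlin** applies a pseudo-Lipschitz function coordinatewise to vectors of one layer. The function may depend on earlier scalars, and is jointly odd in its vector arguments.
- **Moment** creates a scalar, either by averaging a pseudo-Lipschitz function over the coordinates of one layer, or as a continuous function of earlier scalars.

A *target* $w_*$ is given by $d$ layer-1 vectors as the columns of $U_*$, a layer-$L$ vector $v_*$, and matrices $W_*^l=W_0^l+\frac1n\sum_ip_iq_i^\top$. Each sum is finite, with $p_i$ in layer $l$ and $q_i$ in layer $l-1$.

Oddness reflects the symmetry that negates all weights into and out of a tanh neuron. By (1), SGD on inputs in $\mathbb R^d$ produces a target. So do its variants with minibatches, momentum or layerwise schedules.

### 3.2 Main Results

**Theorem 3.2 (Converse to Tensor Programs).** *For every target $w_*$ and all $\eta,\varepsilon>0$, there are $d'\ge d$ and a finite sequence $(\xi_t,y_t)_{t<T}$ in $\mathbb R^{d'}\times\mathbb R$, deterministic and independent of $n$, such that SGD on this sequence satisfies*
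$$\lim_{n\to\infty}\|w_T-w_*\|_2\le\varepsilon\qquad\text{almost surely.}$$
*The norm is the unnormalized Euclidean norm over all trainable parameters except the $d'-d$ spare columns of $w^1$.*

For comparison, $\|w_0\|_2$ has order $\sqrt n$, and an SGD step has order 1. The spare coordinates are like tokens that occur only in pretraining. Below, inputs in $\mathbb R^d$ are padded with zeros, so the spare columns play no further role.

The *feature kernels* of a network are $x^l(\xi)^\top x^l(\zeta)/n$. Its *tangent kernel* is $\langle\nabla_wf(\xi),\nabla_wf(\zeta)\rangle$.

**Corollary 3.3 (Any network can be installed).** *Let $\mathcal M$ be a tanh network on $\mathbb R^d$ with $L$ hidden layers, any width $m$ and any weights, written in $\mu$P at width $m$. Fix $\eta,\varepsilon,R>0$ and a horizon $T'$. There is a pretraining sequence with the following property.*

*Finetune both $\mathcal M$ and the pretrained network on any common sequence of at most $T'$ examples in $\mathbb R^d\times\mathbb R$ with $|\xi_t|,|y_t|\le R$. Then, in the limit $n\to\infty$, their outputs, all their feature kernels and their tangent kernels differ by at most $\varepsilon$ on inputs of norm at most $R$.*

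Thus a designed initialization can be replaced by a Gaussian one followed by synthetic data. Harmful initializations are included. If all weights of $\mathcal M$ are zero, the pretrained network learns almost nothing from any bounded data for a prescribed number of steps.

**Corollary 3.4 (Any feature kernel can be learned).** *Let $X\subset\mathbb R^d$ be compact with $X\cap(-X)=\emptyset$, and let $K$ be a continuous positive semidefinite kernel on $X$. For every $\varepsilon>0$, there are a pretraining sequence and $\kappa>0$ such that*
$$\Big|\kappa\lim_{n\to\infty}\tfrac1n\,x_T^L(\xi)^\top x_T^L(\zeta)-K(\xi,\zeta)\Big|\le\varepsilon\qquad\text{for all }\xi,\zeta\in X.$$

The condition on $X$ is needed because the features are odd in $\xi$. It holds whenever one input coordinate is a nonzero constant.

Yang and Hu argue informally that the function alone cannot determine feature learning dynamics [1, Remark 3.11]. Adding the kernels does not help.

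**Corollary 3.5 (No closed kernel dynamics).** *Fix $\eta>0$. There is an example $(\xi,y)\in\mathbb R^d\times\mathbb R$ such that, for all $\varepsilon,R>0$, two pretrained infinite-width networks exist with the following properties. Their outputs, feature kernels and tangent kernels agree within $\varepsilon$ on the ball of radius $R$ in $\mathbb R^d$. After one SGD step on $(\xi,y)$, their outputs at $\xi$ differ by at least 1.*

## 4 Steering the Network: Intuition

Regard the output as a function $F(u)$ of the first preactivation $u=U\xi$, so that $dh^1=\nabla F(u)$. The construction has three stages.

**Erasing.** First we drive some spare columns of $U$ to zero. An input of size $R$ with $c=\pm1/R$ saturates all but a $1/R$ fraction of the first layer. Those few neurons receive a kick of order 1, while the upper layers move by $O(1/R)$. With suitable signs, order $R$ such steps rearrange the first layer and move the upper layers by only $O(R^{-1/2})$. A Lyapunov function directs the kicks.

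**Reading.** A zero column is a blank register. A huge input on its coordinate does not alter the forward pass, but it amplifies that column's update. So we can store $\nabla F(u)$ there without changing anything else, and later use the stored vector as a preactivation. We show that these readings generate *every* first-layer vector. The difficulty is that $\nabla F$ mixes the nonlinearities of all layers. We separate them by adding input noise of variance $q$: the layers respond through linearly independent functions of $q$.

**Writing.** Now any vector can be presented as $u$. Suitable choices partly saturate a prescribed set of neurons in each layer, and so act as masks. Masks let us show that the weight gradients span a dense set of directions at almost every state, in the sense of Baire category. A nearest-point argument turns this into global reachability.

## 5 The Infinite-Width Network

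We construct one space that contains the limits of all layered odd programs. Let $I\supset\{1,\dots,d\}$ be an uncountable set of input coordinates. Uncountability only ensures that unused coordinates are always available; each training sequence uses finitely many.

**Generators.** The generators of each layer are finite expressions, defined recursively.

- Layer 1 has a *seed* $z_i$ for each $i\in I$, and layer $L$ has $v_0$.
- Each multiset $\alpha$ of odd size of layer-$l$ generators gives a *forward* generator $G\alpha$ in layer $l+1$, if $l<L$.
- Each such $\alpha$ also gives a *backward* generator $G'\alpha$ in layer $l-1$, if $l>1$.

The *height* of an expression is its nesting depth.

Let $\Omega_l$ be the product space on which the layer-$l$ generators are iid standard Gaussians. "Odd" and "even" refer to negating all of them. Let $H_l$ be the odd subspace of $L^2(\Omega_l)$. The normalized products of Hermite polynomials $e_\alpha$, with $|\alpha|$ odd, form an orthonormal basis of $H_l$.

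The maps $e_\alpha\mapsto G\alpha$ and $e_\alpha\mapsto G'\alpha$ extend to isometries $G:H_{l-1}\to H_l$ and $G':H_l\to H_{l-1}$, whose values are centered Gaussians. Define
$$W_0^l=G+G'^*,\qquad\text{with adjoint}\qquad (W_0^l)^\top=G'+G^*.\tag{2}$$

A layered odd program can be executed in these spaces, with expectations in place of averages. Each vector $x$ in it depends on the backward generators only through finitely many $G'y_i$, where the $y_i$ are earlier vectors. Gaussian integration by parts gives
$$W_0^lx=Gx+\sum_iy_i\,\mathbb E\frac{\partial x}{\partial(G'y_i)},\tag{3}$$
and symmetrically for the adjoint. These are the ZHat and ZDot rules of [1, Definition 7.3]. The Master Theorem therefore takes the following form.

**Theorem 5.1 ([1, Theorem 7.4]).** *For vectors $y^1,\dots,y^k$ in one layer of a layered odd program and pseudo-Lipschitz $\psi$, the average $\frac1n\sum_\alpha\psi(y^1_\alpha,\dots,y^k_\alpha)$ converges almost surely to $\mathbb E\psi(y^1,\dots,y^k)$, computed in the spaces above. Every scalar of the program converges almost surely to its value there.*

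**States.** A state is a pair $(U,\theta)$. Here $U=(U_i)_{i\in I}$ has columns in $H_1$, and
$$\theta=(\Delta W^2,\dots,\Delta W^L,v)\in\Theta:=\bigoplus_{l=2}^L\mathrm{HS}(H_{l-1},H_l)\oplus H_L,$$
where HS denotes Hilbert–Schmidt operators. Put $W^l=W_0^l+\Delta W^l$. Initially $U_i=z_i$ and $\theta=\theta_0=(0,\dots,0,v_0)$.

For $u\in H_1$, run the forward and backward passes from $h^1=u$, and set
$$F_\theta(u)=\langle v,x^L\rangle,\qquad\nabla F_\theta(u)=dh^1,\qquad\nabla_\theta F_\theta(u)=\big((dh^l\otimes x^{l-1})_{l=2}^L,\ x^L\big).$$
For finitely supported $\xi\in\mathbb R^I$ and $c\in\mathbb R$, the *step* $(\xi,c)$ is
$$U_i\mathrel{+}=c\,\xi_i\nabla F_\theta(U\xi),\qquad\theta\mathrel{+}=c\,\nabla_\theta F_\theta(U\xi).\tag{4}$$
This is the limit of (1) with the label $y=F_\theta(U\xi)+c/\eta$.

**Theorem 5.2.** *For all $U_1^*,\dots,U_d^*\in H_1$, $\theta^*\in\Theta$ and $\varepsilon>0$, finitely many steps lead from the initial state to a state with*
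$$\sum_{j\le d}\|U_j-U_j^*\|^2+\|\theta-\theta^*\|^2\le\varepsilon^2 .$$

## 6 Limitations

We give no bound on the length of the sequence, the number of spare coordinates, or the width at which the limit becomes accurate. The construction uses large inputs and labels. It describes what data can do, and makes no claim about what natural data typically do. The proof uses the saturation, oddness and Taylor coefficients of tanh. We do not know whether the theorem holds with bounded inputs, without spare coordinates, or for relu.

## 7 Conclusion

For deep tanh networks in $\mu$P, SGD and layered odd Tensor Programs reach the same weights up to arbitrarily small error. Apart from symmetry, the Gaussian initialization and the gradient rule place no restriction on the learned representation that holds for all data. Any further restriction must come from assumptions on the data or on the training budget.

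## A Proofs of Main Results

After preliminaries in A.1, we prove one proposition for each stage of Section 4, in A.2–A.4. They are combined in A.5.

### A.1 Old and Fresh Randomness

**Continuity.** The vectors $x^l$ and $dh^l$ depend continuously in $L^2$ on $(\theta,u)$, even if $u$ converges only in probability. This follows layer by layer from one fact: a uniformly bounded sequence converging in probability, times a sequence converging in $L^2$, converges in $L^2$.

**Old and fresh.** Given $J\subset I$, call a generator *old* if all seeds in its expression have indices in $J$. Let $\bar y$ be the conditional expectation of $y$ given the old generators, and let $y^\circ=y-\bar y$. Call $y$ *old* if $y=\bar y$, and *fresh* if $\bar y=0$. An operator is old if it has old values and kills fresh vectors. A *fresh Gaussian* is an element of the closed span of the generators that are not old.

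The following facts are read off the Hermite basis.

- The map $y\mapsto\bar y$ commutes with $G$, $G'$ and their adjoints. If $y$ is fresh, then $Gy$ and $G'y$ are fresh Gaussians, independent of all old variables.
- Any countable family of vectors, events and Hilbert–Schmidt operators is old for some countable $J$.
- *(Averaging.)* Suppose $y$ involves just one seed outside $J$. Rename that seed to distinct seeds outside $J$, obtaining $y_1,y_2,\dots$. The vectors $y_k-\bar y$ are orthogonal with equal norms. Hence a closed subspace containing every $y_k$ contains $\bar y$.

**Lemma A.1.** *$(W_0^l)^\top$ is injective.*

*Proof.* The map $S(x,y)=(G'y,Gx)$ is an isometry of $H_{l-1}\oplus H_l$, and $(S+S^*)(x,y)=((W_0^l)^\top y,W_0^lx)$. The adjoint $S^*$ either kills a basis vector or lowers its height, so $S^{*k}\to0$ strongly. If $(S+S^*)a=0$, then $S^{*2}a=-a$, which forces $a=0$. ∎

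**Lemma A.2.** *Let $\theta$ be old, and let $u\in H_1$ be a function of old variables and one fresh seed. Then, for $l<L$,*
$$h^{l+1}=W^{l+1}\bar x^l+G(x^l)^\circ,\qquad dx^l=(W^{l+1})^\top\overline{dh^{l+1}}+G'(dh^{l+1})^\circ+\lambda_l(x^l)^\circ,$$
*with scalars $\lambda_l$ satisfying $|\lambda_l|\,\|(x^l)^\circ\|\le\|dh^{l+1}\|$.*

*Proof.* By upward induction, $x^l$ is a function of old variables and one fresh Gaussian, which is independent of the backward generators. Hence $G'^*(x^l)^\circ=0$, giving the first formula.

By downward induction, $dh^{l+1}$ depends on the fresh forward generators only through $G(x^l)^\circ$. Hence $G^*(dh^{l+1})^\circ$ is a multiple of $(x^l)^\circ$. Its norm is at most $\|dh^{l+1}\|$. ∎

### A.2 Erasing Columns

**Proposition A.3.** *Fix $K$ columns, a disjoint finite set of protected columns, and $0<\varepsilon\le1/10$. There are finitely many steps, with inputs vanishing on the protected coordinates, after which $\|\theta-\theta_0\|\le\varepsilon$ and each of the $K$ columns $a_k$ satisfies $\mathbb P(|a_k|\ge\varepsilon)\le2\varepsilon$.*

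*Proof.* Pair each $a_k$ with its own unprotected column $b_k$, and write $X_k=(a_k,b_k)$.

**Step 1: a Lyapunov function.** Use polar coordinates $(a,b)=r(\sin\vartheta,\cos\vartheta)$. Given a small $\vartheta_0>0$, choose a smooth $\pi$-periodic function $\gamma$ with values in $[1,4]$ that equals $1+\vartheta(\pi-\vartheta)$ on $[\vartheta_0/2,\pi-\vartheta_0/2]$. On that interval, $\gamma''+\gamma/2<-1/4$.

Fix a smooth nondecreasing $\chi$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Fix $A>2e^4\sup\chi'$, and put
$$\Psi=\chi(r)\,r^{1/2}\gamma(\vartheta)+Ae^{-r^2}.$$
Then $\Psi\ge0$ has bounded first and second derivatives, and $r^{1/2}-2\le\Psi\le4r^{1/2}+A$.

Call a unit vector $\zeta\in\mathbb R^2$ *admissible* if the line $\zeta^\perp$ has angle in $[\vartheta_0,\pi-\vartheta_0]$. On this line,
$$\partial_\zeta^2\Psi=\frac{\Psi_r}r+\frac{\Psi_{\vartheta\vartheta}}{r^2}=\chi r^{-3/2}(\gamma''+\gamma/2)+\chi'r^{-1/2}\gamma-2Ae^{-r^2}<0 .$$
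There is therefore $\delta\in(0,1/2]$ such that
$$\partial_\zeta^2\Psi(X)<0\quad\text{whenever $\zeta$ is admissible and }|X\cdot\zeta|\le\delta.\tag{5}$$
For bounded $r$ this follows by compactness. For large $r$ it follows from the homogeneity of $r^{1/2}\gamma$ and from $\partial_\zeta^2e^{-r^2}=(4(X\cdot\zeta)^2-2)e^{-r^2}$.

Initially $\sum_k\mathbb E\Psi(X_k)\le C_0K$, with $C_0$ independent of $\vartheta_0$. Define
$$\Lambda=\sum_k\mathbb E\Psi(X_k)+C_0K\varepsilon^{-2}\|\theta-\theta_0\|^2,\qquad M=\big((C_0K+2)/\varepsilon\big)^2,\qquad\vartheta_0=\varepsilon/M .$$
If $\Lambda\le C_0K$, then $\|\theta-\theta_0\|\le\varepsilon$ and $\mathbb P(|X_k|>M)\le\varepsilon$. Let $Q=\{r\le M,\ |a|\ge\varepsilon\}$. Since $\Lambda\ge0$, the proposition follows from this claim:

*Whenever $\Lambda\le C_0K$ and $\mathbb P(X_k\in Q)\ge\varepsilon$ for some $k$, one step lowers $\Lambda$ by an amount bounded below independently of the state.*

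In the rest of this proof, the constants $c,C>0$ depend only on $K,\varepsilon,L$.

**Step 2: the kick.** Write $X=X_k$, and let $0<\sigma\le\delta/2$. The set $Q$ is covered by $C/\sigma$ strips of half-width $\sigma$ around lines with admissible normals. So for some admissible $\zeta$, the variable $p=X\cdot\zeta$ satisfies
$$\mathbb P(X\in Q,\ |p|\le\sigma)\ge c\sigma .$$

Choose an unprotected coordinate that is unpaired and not yet used. Its column is still a seed $z$, which is fresh relative to $X$ and $\theta$. For $R\ge1/\sigma$, take the input equal to $R\zeta$ on the pair and $R\sigma$ on this coordinate. Take the step coefficient to be $\pm s/R$, with $0<s\le1$. Then
$$X\mapsto X\pm sY\zeta,\qquad Y=\phi'(R(p+\sigma z))\,dx^1 .$$
The other pairs do not change. Averaged over the two signs, the $\theta$-term of $\Lambda$ grows by at most $Cs^2/R^2$.

By Lemma A.2,
$$dx^1=m+\tau Z+\lambda(x^1)^\circ,$$
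where $m$ is old, $\|m\|\le C$, $\tau=\|(dh^2)^\circ\|\le C$, and $Z$ is a standard Gaussian independent of $z$ and the old variables.

On $\{|p|\le\sigma\}$, the conditional variance of $x^1=\phi(R(p+\sigma z))$ is at least $c$. Thus $\|(x^1)^\circ\|^2\ge c\sigma$ and $\lambda^2\le C/\sigma$.

We also have $\tau\ge c\sigma$. Indeed, for $b$ in a bounded set and $0\le t\le1$,
$$\operatorname{Var}\phi(b+tZ)\ge ct^2,\qquad\operatorname{Var}\phi'(b+tZ)\ge ct^4,$$
because $\phi'>0$ and $\phi'',\phi'''$ have no common zero. For $l\ge2$ we have $\|h^l\|\le C$. Also $\mathbb P(|v|\ge1/4)\ge0.4$, since $\|v-v_0\|\le1/10$. Restricting to sets of probability at least $0.9$ on which $\bar h^l$ is bounded gives
$$\|(x^l)^\circ\|\ge c\|(x^{l-1})^\circ\|,\qquad\|(dh^L)^\circ\|\ge c\|(x^{L-1})^\circ\|^2\ge c\sigma .$$
For $2\le l<L$, the independent Gaussian term of $dx^l$ gives
$$\|(dh^l)^\circ\|\ge\|\phi'(h^l)\|\,\|(dh^{l+1})^\circ\|\ge c\|(dh^{l+1})^\circ\| .$$
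This proves $\tau\ge c\sigma$.

**Step 3: gain and losses.** Define
$$\mathcal E=\{X\in Q,\ |p|\le\sigma,\ R|p+\sigma z|\le1,\ |dx^1|\ge\tau\}.$$
Integrating over $Z$, then $z$, then the old variables shows $\mathbb P(\mathcal E)\ge c/R$. On $\mathcal E$ we have $|Y|\ge c\sigma$. By (5), compactness of $Q$, and the bounds on the derivatives of $\Psi$,
$$\frac{\Psi(X+sY\zeta)+\Psi(X-sY\zeta)}2-\Psi(X)\le-cs^2\sigma^2\mathbf 1_{\mathcal E}+Cs^2Y^2\mathbf 1_{|p|>\delta/2}+Cs|Y|\mathbf 1_{s|Y|>\delta/2}.$$
So the change in $\Lambda$, averaged over the signs, is at most
$$s^2\Big(-\frac{c_1\sigma^2}R+C\,\mathbb E[Y^2;|p|>\delta/2]+\frac Cs\,\mathbb E[|Y|;s|Y|>\delta/2]+\frac C{R^2}\Big),\tag{6}$$
where $c_1>0$ depends only on $K,\varepsilon,L$.

We have
$$\mathbb E[Y^2\mid\text{old}]\le C(m^2+1/\sigma)\,\mathbb E[\phi'(R(p+\sigma z))^2\mid\text{old}].$$
Use $\phi'(t)\le4e^{-2|t|}$, and for the second bound below split according to whether $|p+\sigma z|\le\delta/4$. This gives
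$$\mathbb EY^2\le\frac C{\sigma^2R},\qquad\mathbb E[Y^2;|p|>\delta/2]\le\frac{Ce^{-\delta^2/(32\sigma^2)}}{\sigma^2R}+\frac C\sigma e^{-R\delta}.$$
Fix $\sigma$ small and then $R$ large, so that the second and fourth terms in the parentheses of (6) are each at most $c_1\sigma^2/(4R)$.

For the third term, summing a geometric series gives
$$\sum_{j\ge0}2^j\,\mathbb E[|Y|;2^{-j}|Y|>\delta/2]\le\frac4\delta\,\mathbb EY^2\le\frac C{\sigma^2R}.$$
Hence it is at most $c_1\sigma^2/(4R)$ for some $s=2^{-j}$ with $j\le j_0:=\lceil C\sigma^{-4}\rceil$. For that $s$, one of the two signs lowers $\Lambda$ by at least $4^{-j_0}c_1\sigma^2/(4R)$. This proves the claim. ∎

### A.3 Gradients Generate Every First-Layer Vector

In this section $\theta=\theta_0$ and $F=F_{\theta_0}$. Let $\mathcal D$ be the smallest linear subspace of $H_1$ that contains the seeds and is closed under $u\mapsto\nabla F(u)$. Let $\mathcal U$ be the closed span of $\nabla F(\mathcal D)$. By continuity,
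$$\nabla F(\operatorname{cl}\mathcal D)\subset\mathcal U\subset\operatorname{cl}\mathcal D .$$

**Proposition A.4.** $\mathcal U=H_1$.

Put $P_1=\mathrm{Id}$ and $P_l=W_0^l\cdots W_0^2$. Put $g^L=v_0$ and $g^{l-1}=(W_0^l)^\top g^l=G'g^l$. Each $g^l$ is a generator, hence a standard Gaussian. Moreover,
$$P_l^\top g^l=g^1=\nabla F(0)\in\mathcal D\cap\mathcal U .$$

Call a vector *smooth* if it is produced from finitely many seeds and $v_0$ by a layered odd program whose nonlinearities are smooth, with all derivatives polynomially bounded. By (3), smooth vectors have all moments. They include $\mathcal D$. They also include the Hermite basis, by induction on height using $Ge=W_0^le-G'^*e$ and its analogue for $G'$.

For smooth $u_0,u_1,u_2$, all forward and backward vectors at $u_0+tu_1+t'u_2$ have asymptotic expansions in $(t,t')$ to every order in $L^2$, with smooth coefficients. Bounded linear maps preserve this property. So does $\phi$, since all its derivatives are bounded. For the products $\phi'(h)\,dx$, expand to twice the required order and use
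$$\|(\phi'(h)-\phi'(\tilde h))a\|_2\le C\|h-\tilde h\|_2^{1/2}\|a\|_4 .$$

**Lemma A.5 (Separating the layers).** *For each $l$ there is a linear combination $S_l$ of the operators $P_j^\top P_j$ such that, for all smooth $x,y\in\operatorname{cl}\mathcal D$,*
$$P_l^\top(g^l\cdot P_lx\cdot P_ly)+\langle g^1,x\rangle S_ly+\langle g^1,y\rangle S_lx\in\mathcal U.\tag{7}$$

*Proof.* Let $x$ be smooth and old, let $z$ be a fresh seed, and let $q>0$. Apply Lemma A.2 at $u=\sqrt q\,z+tx$. Then $h^l$ is $\bar h^l$ plus an independent Gaussian of variance $s_l$, where $s_1=q$, $\bar h^1=tx$, and
$$\bar x^l=\mathbb E_Z\phi(\bar h^l+\sqrt{s_l}Z),\qquad\bar h^{l+1}=W_0^{l+1}\bar x^l,\qquad s_{l+1}=\mathbb E\operatorname{Var}_Z\phi(\bar h^l+\sqrt{s_l}Z).$$

Define
$$m(q)=\mathbb E\phi'(\sqrt qZ),\qquad m_3(q)=\mathbb E\phi'''(\sqrt qZ),\qquad V(q)=\mathbb E\phi(\sqrt qZ)^2 .$$
Set $q_1=q$, $q_{l+1}=V(q_l)$, and $\mu_l=\prod_{j<l}m(q_j)>0$. By induction and oddness of $\phi$:

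- $\bar h^l=t\mu_lP_lx+O(t^3)$;
- $s_l=q_l+t^2\cdot(\text{a linear combination of the }\|P_jx\|^2)+O(t^4)$;
- $\bar x^l=m(s_l)\bar h^l+\frac16m_3(q_l)(t\mu_lP_lx)^3+O(t^5)$.

The coefficient of $t^3$ in $F(u)=\langle v_0,\bar x^L\rangle$ is therefore
$$p_q(x)=\frac{\mu_{L+1}}6\sum_la_l(q)\,\mathbb E[g^l(P_lx)^3]+\langle g^1,x\rangle\sum_jb_j(q)\|P_jx\|^2,\qquad a_l=\mu_l^2\,\frac{m_3(q_l)}{m(q_l)},$$
for some scalars $b_j(q)$.

Now suppose $x\in\operatorname{cl}\mathcal D$. Since $\mathcal U$ is closed, it contains the coefficient of $t^2$ in $\nabla F(\sqrt q\,z+tx)$. By averaging over $z$, it contains the old part of this coefficient. That old part is $\nabla p_q(x)$. To see this, pair it with a smooth old $x'$, which gives the coefficient of $t^2t'$ in $F(\sqrt q\,z+tx+t'x')$. Thus $\nabla p_q(x)\in\mathcal U$ for every $q>0$.

We next show that $a_1,\dots,a_L$ are linearly independent. They are smooth on $[0,\infty)$ and satisfy $a_{l+1}=\mathcal Ka_l$, where
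$$(\mathcal Ka)(q)=m(q)^2a(V(q)).$$
For tanh, $m(q)=1-q+O(q^2)$ and $V(q)=q-2q^2+O(q^3)$. Hence
$$(\mathcal K-1)q^k=-2(k+1)q^{k+1}+O(q^{k+2}).$$
Since $a_1(0)=-2$, the function $(\mathcal K-1)^ka_1$ vanishes at 0 to order exactly $k$. For $0\le k<L$, these are $L$ independent functions in the span of $a_1,\dots,a_L$.

So a finite linear combination of the $p_q$ isolates any one term $\mathbb E[g^l(P_lx)^3]$ of the first sum. Take its gradient, polarize, and discard multiples of $g^1\in\mathcal U$. This gives (7). ∎

Let $\mathcal U_l=\{y\in H_l:P_l^\top y\in\mathcal U\}$, a closed subspace of $H_l$.

**Lemma A.6 (From products to all nonlinearities).** *Fix $l$, and write $P=P_l$ and $g=g^l$. Let $\mathcal X\subset\mathcal D$ contain the seeds. Suppose that $g\cdot Px\cdot Py\in\mathcal U_l$ for all $x\in\mathcal X$ and all smooth $y\in\operatorname{cl}\mathcal D$ orthogonal to $g^1$. Then $\mathcal U_l$ contains every square-integrable odd function of $(g,Px_1,\dots,Px_k)$, for all $x_1,\dots,x_k\in\mathcal X$.*

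*Proof.* Put $\alpha_i=g\cdot Px_i$. We first show, by induction on $k$, that
$$g\,\alpha_1\cdots\alpha_k\in\mathcal U_l.\tag{8}$$
The case $k=0$ says $g^1\in\mathcal U$.

Let the $x_i$ be old, and let $z$ be a fresh seed. Define
$$y_0=z,\qquad w_i=\alpha_i\,Py_{i-1},\qquad y_i=P^\top w_i .$$
These vectors are smooth and fresh, so $y_i\perp g^1$. Repeated use of the hypothesis gives $y_i\in\mathcal U$ for $i\ge1$, and then $g\cdot Pz\cdot Py_k\in\mathcal U_l$.

Put $N_0=Pz=G\cdots Gz$, a standard fresh Gaussian. We claim that, for $i\ge1$,
$$Py_i=w_i+\sum_{1\le j<i}\lambda_{ij}w_j+N_i,\tag{9}$$
with scalars $\lambda_{ij}$ and fresh Gaussians $N_i$. This is trivial for $l=1$.

For $l\ge2$, round $i$ carries $w_i$ down to layer 1 and back up. No nonlinearity is applied below layer $l$, so the vectors there are linear combinations of $z$ and the Gaussians created by MatMul. Let $t^j$ be the downward vector of round $i$ in layer $j$, so that $t^l=w_i$. By (3), $t^j$ equals $G't^{j+1}$ plus a combination of upward vectors from earlier rounds. Now use $G'^*G'=\mathrm{Id}$ and $G'^*G=0$. By induction on $j$, the upward vector in layer $j$ equals $t^j$, plus a forward Gaussian (zero if $j=1$), plus a combination of downward vectors from earlier rounds. At $j=l$ this is (9).

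Unwinding (9) shows that $Py_k$ is $\alpha_1\cdots\alpha_kN_0$ plus a sum of fresh Gaussians times products of fewer $\alpha_i$. So the old part of $g\cdot Pz\cdot Py_k$ is $g\alpha_1\cdots\alpha_k$ plus terms covered by the induction hypothesis. Averaging over $z$ proves (8).

Append to the list $x_1,\dots,x_k$ two copies of a new fresh seed, and average over that seed. This multiplies (8) by $g^2$. Since repetitions in the list are allowed, $\mathcal U_l$ contains $g$ times every polynomial in $(g^2,\alpha_1,\dots,\alpha_k)$.

For $x\in\mathcal D$, we have $|Px|\le C(1+|\Gamma|)$ for some finite Gaussian vector $\Gamma$. Indeed, such bounds are preserved by linear combinations, by $\phi$, by multiplication by $\phi'$, and by (3). So $(g^2,\alpha_1,\dots,\alpha_k)$ has an exponential moment under $g^2\,d\mathbb P$. Polynomials are therefore dense in $L^2$ of its law under that measure.

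Finally, this vector determines $(g,Px_1,\dots,Px_k)$ up to a common sign, since $g\ne0$ almost surely. Hence every odd function of the latter is $g$ times a function of the former. ∎

*Proof of Proposition A.4.* By (7), Lemma A.6 applies in every layer with $\mathcal X=\mathcal D\cap(g^1)^\perp$. In particular, $P_j^\top P_j\mathcal X\subset\mathcal U$ for every $j$. Since $g^1\in\mathcal D$, the closure of $\mathcal X$ is $\operatorname{cl}\mathcal D\cap(g^1)^\perp$. So $S_ly\in\mathcal U$ for all $y$ in that space. By (7) again, Lemma A.6 now applies with $\mathcal X=\mathcal D$.

Let $\mathcal V_l$ consist of the vectors in $H_l$ that are measurable with respect to $g^l$ and $P_l\mathcal D$. We have shown
$$P_l\mathcal D\subset\mathcal V_l\subset\mathcal U_l .$$
The case $l=1$ gives $\mathcal U=\operatorname{cl}\mathcal D$. If $y\in\mathcal U_l$ is orthogonal to $P_l\mathcal U$, then $P_l^\top y\in\mathcal U\cap\mathcal U^\perp$, so $y=0$ by Lemma A.1. Therefore
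$$\operatorname{cl}(P_l\mathcal U)=\mathcal V_l=\mathcal U_l .$$

The first description shows that these spaces are closed under the $W_0^l$. The second shows that they are closed under odd functions with square-integrable values. The third shows that they are closed under the $(W_0^l)^\top$. They contain the seeds and $v_0$, hence all smooth vectors. So $\mathcal U_l=H_l$ for every $l$. ∎

### A.4 Weight Gradients Span Every Direction

**Proposition A.7.** *Let $\theta\in\Theta$ be arbitrary. Suppose $(B^2,\dots,B^L,b)\in\Theta$ is orthogonal to $\nabla_\theta F_\theta(u)$ for every $u\in H_1$. Then $b=0$. If moreover $v\ne0$ almost surely, then every $B^l=0$.*

*Proof.* The hypothesis says that
$$\langle b,x^L(u)\rangle+\sum_{l=2}^L\langle dh^l(u),B^lx^{l-1}(u)\rangle=0\qquad\text{for all }u\in H_1.\tag{10}$$
For bounded even functions $D_l$ on $\Omega_l$, acting by multiplication, define
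$$\ell(D;u)=\langle b,D_LW^L\cdots W^2D_1u\rangle+\sum_{l=2}^L\langle v,D_LW^L\cdots D_lB^lD_{l-1}\cdots W^2D_1u\rangle .$$
In the $l$th summand, $B^l$ replaces $W^l$. Steps 1–3 show that $\ell$ vanishes whenever $D_1=1$.

**Step 1: an input that creates masks.** Fix $u\in H_1$ and even events $E_l\subset\Omega_l$ for $2\le l\le L$. Let these objects, together with $\theta$, the $B^l$ and $b$, be old. Take a fresh seed $Z_1$ and put $Z_l=GZ_{l-1}$.

Choose an odd function $\rho$, equal to $\pm1$ almost everywhere, with $\mathbb EZ\rho(Z)=0$ for a standard Gaussian $Z$. For example, flip $\operatorname{sign}(Z)$ outside a suitable symmetric interval. Define fresh vectors
$$y_L=\mathbf 1_{E_L}\rho(Z_L),\qquad y_l=\mathbf 1_{E_l}\rho(Z_l)+G'y_{l+1}\quad(1<l<L),\qquad y_1=G'y_2 .$$

We claim that the forward pass from $h^1=y_1$ is
$$h^l=\lambda_ly_l+Gx^{l-1}\quad(l\ge2),\qquad\lambda_l=\prod_{j<l}\mathbb E\phi'(h^j)>0,\tag{11}$$
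and that the entries of
$$\Gamma_l=(Z_l,\ Gx^{l-1},\ G'y_{l+1})$$
are independent fresh Gaussians. Entries that are undefined for $l=1$ or $l=L$ are omitted.

Assume this in layer $l$. With the old variables fixed, $x^l$ is an odd function of $\Gamma_l$. So $x^l$ is fresh, and $\Delta W^{l+1}x^l=0$. Integration by parts gives $G'^*x^l=\lambda_{l+1}y_{l+1}$. This proves (11) in layer $l+1$.

With all variables other than $Z_l$ fixed, $x^l$ is an affine function of $\rho(Z_l)\in\{\pm1\}$. Hence $\langle x^l,Z_l\rangle=0$, so $Gx^l$ is independent of $Z_{l+1}$. Forward and backward Gaussians are always independent. This completes the induction.

It follows that $\bar D_1:=\overline{\phi'(h^1)}$ is a positive constant, and that for $l\ge2$,
$$\bar D_l:=\overline{\phi'(h^l)}=c_l-c_l'\mathbf 1_{E_l},\qquad c_l,c_l'>0.\tag{12}$$
Here $c_l'>0$ because $\phi'$ and its convolutions with centered Gaussians are even and strictly decreasing on $[0,\infty)$.

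**Step 2: old perturbations see only the masks.** Linearize the forward pass at $y_1$:
$$\dot x^l=\phi'(h^l)\dot h^l,\qquad\dot h^{l+1}=W^{l+1}\dot x^l .$$
Start from an old perturbation $\dot h^j$ in any layer $j$. We claim that each $\dot h^l$ is an old vector plus a fresh forward Gaussian independent of $\Gamma_l$.

Assume this in layer $l$. Then $\dot x^l$ is even in $\Gamma_l$. So it is orthogonal to $x^l$, to $Z_l$, and to every fresh backward Gaussian. Consequently,
$$\dot h^{l+1}=W^{l+1}\overline{\dot x^l}+G(\dot x^l)^\circ,$$
and the last term is independent of $\Gamma_{l+1}$. This proves the claim, which in turn gives $\overline{\dot x^l}=\bar D_l\,\overline{\dot h^l}$.

In particular, for old $a\in H_l$,
$$\langle dh^l(y_1),a\rangle=\langle v,\bar D_LW^L\cdots W^{l+1}\bar D_la\rangle .$$

Apply (10) at $y_1+tu$. Since the $x^l(y_1)$ are fresh, we have $B^lx^{l-1}(y_1)=0$ and $\langle b,x^L(y_1)\rangle=0$. Divide by $t$ and let $t\to0$. The difference quotients of the $x^l$ converge in $L^2$, and the $dh^l$ are continuous. Since $b$ and the $B^l$ are old, we obtain
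$$\ell(\bar D;u)=0 .$$

**Step 3: arbitrary masks.** The form $\ell$ is multilinear in $D$. Take $E_l=\emptyset$ outside a chosen set of layers, and expand using (12). Induction on the size of this set shows that $\ell=0$ when $D_1=1$ and each other $D_l$ is 1 or the indicator of an even event. By linearity and uniform approximation,
$$\ell(1,D_2,\dots,D_L;u)=0\qquad\text{for all $u\in H_1$ and all bounded even }D_2,\dots,D_L.\tag{13}$$
No oldness condition remains in (13), because the old seeds were chosen after $u$ and the $E_l$.

**Step 4: isolating each layer.** We use a simple observation. If $a\in H_l$ is almost surely nonzero, then $\{Da:D\text{ bounded and even}\}$ is dense in $H_l$. Indeed, to approximate $a'$, truncate the even function $a'/a$.

Let $Z_1$ be a seed that is fresh relative to $\theta$ and the $B^l$, and again put $Z_l=GZ_{l-1}$. Then $W^lZ_{l-1}=Z_l$ and $B^lZ_{l-1}=0$. Fix $l\ge2$, and in (13) take $u=Z_1$ and $D_j=1$ for $j<l$. By the observation, we may replace $D_lZ_l$ by any $a\in H_l$:
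$$\langle b,D_LW^L\cdots D_{l+1}W^{l+1}a\rangle+\sum_{j>l}\langle v,D_LW^L\cdots D_jB^j\cdots D_{l+1}W^{l+1}a\rangle=0.\tag{14}$$
As before, $B^j$ replaces $W^j$. For $l=1$, this is (13) itself. For $l=L$, it reads $\langle b,a\rangle=0$. So $b=0$.

Now suppose $v\ne0$ almost surely. We claim that the vectors $D_j(W^{j+1})^\top\cdots(W^L)^\top D_Lv$ span a dense subspace of $H_j$, for $2\le j\le L$. For $j=L$, this is the observation. If it holds for $j+1$, then the closed span in layer $j$ contains
$$D_j(W^{j+1})^\top\rho(Z_{j+1})=D_j\,G'\rho(Z_{j+1})$$
for every $D_j$. Since $G'\rho(Z_{j+1})$ is a standard Gaussian, the observation applies again.

Finally, take $l=L-1,\dots,1$ in turn in (14). At each stage only the term with $B^{l+1}$ survives, and density gives $B^{l+1}=0$. ∎

**Corollary A.8.** *The points reachable from $\theta_0$ by finitely many moves $\theta\mapsto\theta+c\nabla_\theta F_\theta(u)$, with arbitrary $u\in H_1$ and $c\in\mathbb R$, are dense in $\Theta$.*

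*Proof.* Let $\mathcal C$ be their closure. By continuity, $\mathcal C$ is invariant under all moves.

Stechkin's theorem [14] says that, for a nonempty closed subset of a uniformly convex Banach space, the points having a nearest point in that subset form a residual set.

The condition "$v\ne0$ almost surely" is also residual. Each set $\{v:\mathbb P(v=0)<1/k\}$ is open, by the portmanteau theorem. It is dense, because $v+tv_0\ne0$ almost surely for all but countably many $t$.

Let $\theta^*$ belong to both residual sets, and let $\theta\in\mathcal C$ be nearest to it. Every line $\theta+\mathbb R\,\nabla_\theta F_\theta(u)$ lies in $\mathcal C$. Hence $\theta^*-\theta$ is orthogonal to all these gradients. The first part of Proposition A.7 gives $v=v^*$, which is almost surely nonzero. The second part then gives $\theta=\theta^*$. So the closed set $\mathcal C$ contains a residual set, and equals $\Theta$. ∎

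### A.5 Putting the Stages Together

**Proof of Theorem 5.2.** The target involves only countably many seeds. Choose a countably infinite set $I_0\subset I$ of *registers*, disjoint from their indices and from $\{1,\dots,d\}$.

The generators whose seeds lie outside $I_0$ form a copy of the whole construction of Section 5. This copy contains the target. We apply Proposition A.4 and Corollary A.8 inside it, and all vectors stored below belong to it.

Give states the product topology, with convergence in probability for each register, and convergence in norm for each other column and for $\theta$. A basic neighborhood constrains only finitely many columns. Let $\mathcal R$ be the closure of the set of reachable states. Steps are continuous, so $\mathcal R$ is invariant under steps.

*(a) Blank registers.* Consider the state with $\theta=\theta_0$, all registers zero, and all other columns equal to their seeds. By Proposition A.3, it lies in $\mathcal R$.

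*(b) Writing along the kernel of $U$.* Suppose $(U,\theta)\in\mathcal R$ and $Uk=0$ for a finitely supported $k\in\mathbb R^I$. Apply the step $(\xi+Rk,\ c/R)$ and let $R\to\infty$. This shows that the modification
$$U_i\mathrel{+}=c\,k_i\nabla F_\theta(U\xi),\qquad\theta\text{ unchanged},$$
stays in $\mathcal R$. We call it *writing $c\nabla F_\theta(U\xi)$ along $k$*.

*(c) Loading the registers.* Start from (a). By the recursive definition of $\mathcal D$, finitely many writes into blank registers make any given $u\in\mathcal D$ available in the form $U\xi$.

Now let $y=\sum_{i=1}^mc_i\nabla F(u_i)$ with $u_i\in\mathcal D$, and let $j$ be a blank register. Make the $u_i$ available using other registers. Take $m-1$ further blank registers. In the span of their coordinate vectors and $\mathbf e_j$, choose an orthonormal basis $k_1,\dots,k_m$ with $\mathbf e_j=m^{-1/2}\sum_ik_i$.

Write $\sqrt m\,c_i\nabla F(u_i)$ along $k_i$, for $i=1,\dots,m$. By orthogonality, $Uk_i=0$ when its turn comes. At the end, $U_j=y$.

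Such vectors $y$ are dense by Proposition A.4, and the auxiliary registers can be chosen outside any given finite set. Hence $\mathcal R$ contains the state in (a) with *arbitrary* contents in the registers.

*(d) The first $d$ columns.* For $j\le d$, approximate $U_j^*-z_j$ in norm by a finite sum $\sum_ic_i\nabla F(u_i)$. Using (c), start with registers that hold all the $u_i$ and all the partial sums
$$z_j+\sum_{i'<i}c_{i'}\nabla F(u_{i'}).$$
Use separate registers for each $j$. At stage $i$, column $j$ equals the register $r$ holding the $i$th partial sum. Thus $U(\mathbf e_j-\mathbf e_r)=0$. Writing $c_i\nabla F(u_i)$ along $\mathbf e_j-\mathbf e_r$ advances column $j$ to the next partial sum. Register $r$ is not used again.

*(e) The upper layers.* Corollary A.8 gives moves $(u_t',c_t')$ that take $\theta_0$ close to $\theta^*$. In (c), also load each $u_t'$ into its own register $r_t$. After (d), take the steps $(\mathbf e_{r_t},c_t')$. Each performs the required move on $\theta$ and alters no column except $r_t$.

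So $\mathcal R$ contains states arbitrarily close to the target. The first $d$ columns and $\theta$ carry the norm topology, so reachable states also come arbitrarily close. ∎

**Proof of Theorem 3.2.** Execute the target program in the spaces $H_l$. Its matrix updates $\sum_ip_i\otimes q_i$ have finite rank, so we obtain $U_j^*\in H_1$ and $\theta^*\in\Theta$. Take steps $(\xi_t,c_t)$ from Theorem 5.2. Rename the finitely many spare coordinates they use as $d+1,\dots,d'$, and set
$$y_t=F_{\theta_t}(U_t\xi_t)+c_t/\eta .$$
These data are deterministic and independent of $n$.

SGD on these data, together with the target program, forms one layered odd program. The quantity $\|w_T-w_*\|_2^2$ is a polynomial in its scalars and in normalized inner products of vectors within layers. By Theorem 5.1, it converges almost surely to $\sum_{j\le d}\|U_j-U_j^*\|^2+\|\theta-\theta^*\|^2\le\varepsilon^2$. ∎

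**Proof of Corollary 3.3.** In layer $l$, partition $\Omega_l$ into events $E_1,\dots,E_m$ of equal probability, according to the value of $|g^l|$. Define
$$\iota_la=\operatorname{sign}(g^l)\sum_ia_i\mathbf 1_{E_i}\qquad(a\in\mathbb R^m).$$
This is an isometry into $H_l$ for the inner product $a^\top a'/m$. It satisfies
$$\phi(\iota_la)=\iota_l\phi(a),\qquad\phi'(\iota_la)\,\iota_la'=\iota_l(\phi'(a)a').$$

Put $\Pi_l=\iota_l\iota_l^*$, and take
$$U^*=\iota_1U_{\mathcal M},\qquad v^*=\iota_Lv_{\mathcal M},\qquad W_*^l=(1-\Pi_l)W_0^l(1-\Pi_{l-1})+\iota_lW_{\mathcal M}^l\iota_{l-1}^* .$$
Each $W_*^l-W_0^l$ has finite rank. At this state, all forward and backward vectors on inputs in $\mathbb R^d$ are the images under $\iota_l$ of those of $\mathcal M$. The step (4) preserves this form and applies (1), at width $m$, to $\mathcal M$. So this state imitates $\mathcal M$ exactly for all time.

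After at most $T'$ steps, the outputs and kernels are jointly continuous in the starting state, the examples and the test inputs. The latter two range over a compact set. So any state close enough to the one above has the required property. Theorem 5.2 supplies such a state, and Theorem 5.1 identifies the limits. ∎

**Proof of Corollary 3.4.** By Mercer's theorem, $K$ is a uniform limit of finite sums $\sum_i\psi_i(\xi)\psi_i(\zeta)$ with continuous $\psi_i$.

The functions $\xi\mapsto\phi(a^\top\xi)$ span a dense subspace of $C(X)$. Indeed, all odd Taylor coefficients of tanh are nonzero, so differentiating in $a$ at 0 yields every odd monomial. Odd polynomials are dense in $C(X)$, by odd extension to $X\cup(-X)$ and the Stone–Weierstrass theorem.

We may thus choose a finite network whose second-layer preactivations are $t\tilde\psi_i(\xi)$, padded with zeros, where each $\tilde\psi_i$ is uniformly close to $\psi_i$. Let its later hidden matrices be the identity. If its width is $m$, then $m/t^2$ times its last feature kernel converges uniformly to $\sum_i\tilde\psi_i(\xi)\tilde\psi_i(\zeta)$ as $t\to0$. Fix a small $t$, put $\kappa=m/t^2$, and apply Corollary 3.3 with accuracy $\varepsilon/(2\kappa)$. ∎

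**Proof of Corollary 3.5.** Take two networks of width 8. In both, every first-layer row is $\mathbf e_1^\top$ and every hidden weight is $1/8$. Their readout vectors are
$$v=(1,1,1,1,-1,-1,-1,-1),\qquad v'=(2,-2,0,0,0,0,0,0).$$
Both have mean 0 and mean square 1. So the networks have the same features, both compute the zero function, and both have $dh^l=0$ for $l<L$. Their tangent kernels are therefore equal.

Take one step at $\xi=\mathbf e_1$ with label $y$, so that $c=\eta y$. Let $h>0$ and $x>0$ be the common coordinates of $h^L$ and $x^{L-1}$, and put $\beta=\phi'(h)x^2>0$. The new output of the first network at $\xi$ is
$$\frac18\sum_i\big(v_i+c\,\phi(h)\big)\,\phi(h+c\beta v_i),$$
and likewise for $v'$. As $c\to\infty$, this tends to 1 for $v$, while for $v'$ it grows like $\frac34c\,\phi(h)^2$. Fix $y$ so that the two values differ by at least 2, and install each network by Corollary 3.3. ∎
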